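# Limits of Simple Regret Optimization with Uncoupled Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In online planning for Markov decision processes (MDPs), the BRUE algorithm of Feldman and Domshlak reduces simple regret at an exponential rate. It splits each sample into two phases, and its authors asked whether this departure from standard Monte-Carlo tree search is necessary. We answer the question for *uncoupled* planners: anytime algorithms in which each node runs its own copy of a bandit algorithm and sees only its own actions and returns. The bandit algorithms may depend on the depth and are otherwise arbitrary, as is the root's recommendation rule.

We prove that no uncoupled planner achieves an exponential rate on all finite MDPs, even with horizon two, although every subexponential rate is achievable. An exponential rate becomes possible if the planner only has to handle MDPs whose action gap at the root is at least $\Delta$. With total reward in $[0,1]$, at most $K\ge2$ actions per state, horizon $H\ge2$, no bound on outcome branching, and $\Delta\le 1/(80H)$, the best worst-case exponent lies between $(\Delta/(180K))^H$ and $(320\Delta/K)^H$. Unrestricted planners attain $\Delta^2/(10K^H)$ without knowing $\Delta$.

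## 1. Introduction

A Markov decision process (MDP) consists of states, actions, transition probabilities, and rewards $R(s,a,s')$. An online planner receives a current state $s_0$, a horizon $H$, and a simulator. It samples trajectories from $s_0$ until it is interrupted, and then recommends an action. The *simple regret* of recommending $a$ is $V(s_0)-Q(s_0,a)$, where $V$ and $Q$ are the optimal $H$-step values.

The standard form of Monte-Carlo tree search (MCTS) places a bandit algorithm at every node and feeds it the returns of the samples that pass through that node. UCT (Kocsis & Szepesvári, 2006) has this form, as do its variants with a more exploratory root (Tolpin & Shimony, 2012) or polynomial bonuses (Shah, Xie, & Xu, 2019). Feldman and Domshlak (2012) obtained exponentially decreasing simple regret with a different scheme. Their algorithm, BRUE, tells the nodes on each sample which of them should explore and which should act greedily. They closed by asking whether this difference is necessary, and later observed that no proposed instance of the standard scheme was known to match it (Feldman & Domshlak, 2013).

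Exponential bounds have since been given for algorithms that pass value estimates up the tree by Bellman or soft Bellman backups (Feldman & Domshlak, 2014; Xiao et al., 2019; Painter et al., 2023). These algorithms also leave the standard scheme. The negative results we know of concern particular rules or restricted classes. Coquelin and Munos (2007) and Orseau and Munos (2024) exhibit long transients for UCT and several variants. Kovařík and Lisý (2015) show how the bias caused by exploration accumulates with depth. Hou (2024) proves a cumulative regret lower bound for time-homogeneous oracle policies in adversarial trees of bandits. None of these results excludes an exponential rate for a better choice of bandit algorithms.

Here we exclude it for every choice. We then determine, up to a constant factor per level of the tree, the best exponent that the standard scheme can guarantee when it is tuned to a known small gap $\Delta$. The exponent scales as $\Delta^H$, against $\Delta^2$ for unrestricted planners. The lower bounds rest on a stochastic transition that makes any collection of bandit algorithms look stationary to the node above them. The matching guarantees come from changing the bonus of UCT.

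## 2. Monte-Carlo Planning with Uncoupled Forecasters

Fix $H\ge2$ and $K\ge2$. All MDPs are finite and have at most $K$ actions per state, numbered from 1. A sample ends after $H$ steps or at a sink. Rewards are nonnegative and sum to at most 1 along every sample. The root has at least two actions, exactly one of which is optimal. The *gap* of the MDP is the difference between the two largest $Q$-values at the root.

Search nodes correspond to histories. The MDPs in our lower bounds are trees, so merging nodes with equal states would not affect those bounds.

A *forecaster* is a randomized procedure with unlimited memory and computation. Each time it is called, it outputs an action and is then told a number.

**Definition 1.** An *uncoupled planner* specifies a forecaster for each depth and each number of applicable actions, and operates as follows.

- **Nodes.** Every node runs its own copy of the appropriate forecaster, with independent randomness.
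- **Sampling.** Every sample starts at the root. At each node it reaches, the forecaster of that node selects the action.
- **Updates.** Each forecaster on the sample is told its *return*, the reward accumulated from its node onwards. It is told nothing else.
- **Recommendation.** After each sample, the root forecaster also outputs a recommended action.

The term is borrowed from learning in games (Hart & Mas-Colell, 2003). The definition covers UCT and the variants above when samples are added to the tree in full. It also covers Thompson sampling, Boltzmann and $\epsilon$-greedy selection with any local schedule, and any local weighting or forgetting of returns. BRUE would satisfy the definition if the forecasters were told one more thing: the global iteration number modulo $H$.

Let $\mathrm{err}_n(M)$ be the probability that the recommendation on $M$ after $n$ samples is suboptimal. The expected simple regret lies between $\mathrm{err}_n(M)$ times the gap and $\mathrm{err}_n(M)$. Both measures therefore have the same *exponent*,
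$$\mathcal E(M)=\liminf_{n\to\infty}-\tfrac1n\ln \mathrm{err}_n(M).$$
A bound of the form $ce^{-c'n}$ holds on $M$ exactly when $\mathcal E(M)>0$. The planner is *consistent* on $M$ if $\mathrm{err}_n(M)\to0$.

## 3. Simple Regret Minimization Without Coordination

### 3.1 Separation of concerns by local clocks

In a multi-armed bandit, an exponential rate requires spending a constant fraction of the samples on suboptimal actions (Bubeck, Munos, & Stoltz, 2011). A node that does so sends biased returns to its parent. This is the conflict between identification and estimation that motivated BRUE.

The conflict alone does not give a lower bound, because the parent may be able to remove the bias. Suppose that $H=2$ and that the root actions are deterministic. Let each child cycle through its actions on odd visits and act greedily on even visits. The root knows how often each child has been visited, so it can discard the exploratory returns. This uncoupled planner reproduces the two phases of BRUE from local counters. More elaborate forecasters could explore in recognizable bursts, or encode estimates in their returns. A lower bound must defeat all such conventions.

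### 3.2 Scrambling the clocks

A *gadget* is the part of a tree-shaped MDP that follows an action. The gadget $\mathrm{Coin}(v)$ moves to a sink with reward 1 with probability $v$, and otherwise to a sink with reward 0. In our lower bounds, coins are the only source of reward.

The *record* of a sample in a gadget or subtree consists of the actions taken inside it and the final reward. Its *stream* $W_1,W_2,\dots$ lists the records of the successive samples that enter it. The forecasters inside hear nothing from outside. Hence the stream can be generated in advance, its law depends only on the gadget and its depth, and disjoint gadgets have independent streams.

We will draw gadgets at random. Unless a realization is fixed, probabilities include this draw, and a *copy* means an independent draw.

**Definition 2.** Let $G$ be a possibly random subtree rooted at a state, and let $L$ be a positive integer. The *scrambler* $\Sigma_LG$ is the following gadget. Draw $U_1,\dots,U_L$ independently and uniformly from $[L,2L]$, once and for all. The outcomes form $L$ groups, each of probability $1/L$. Group $j$ has $\lfloor e^{U_j}\rfloor$ *regular* outcomes of conditional probability $e^{-U_j}$ each, and one further outcome with the remaining probability. Every outcome is the root of its own copy of $G$.

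Scrambling preserves the optimal value, but the local clocks of the copies now run at very different speeds. As a result, the stream is almost stationary and almost unpredictable.

**Lemma 1 (Scrambling).** *There is a function $\eta(L)\to0$ such that the following holds for every uncoupled planner, every $G$, every $L$, and every set $A$ of records. Let $x_k$ be the probability that the $k$-th record of $G$ lies in $A$. For the stream of $\Sigma_LG$, put*
$$\mu_n=\mathbb P\{W_n\in A\},\qquad q_t=\mathbb P\{W_t\in A\mid W_1,\dots,W_{t-1}\}.$$

*(a) We have $\mu_n=\sum_{k\le n}w_n(k)x_k$, where $w_n$ is a probability vector depending only on $L$ and $n$. As $n\to\infty$, uniformly over $z_1,\dots,z_n\in[0,1]$,*
$$\sum_{k\le n}w_n(k)z_k\le e^{-L}+\frac{4e^{2L}}n\sum_{k\le n}z_k+o(1).$$

*(b) We have $\displaystyle\limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathbb E(q_t-\mu_n)^2\le\eta(L)$.*

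The lemma is proved in Appendix A.

## 4. Lower Bounds on the Simple Regret of Uncoupled Planners

Our main results are the next two theorems. This section states them and their central lemmas. The proofs are in Appendices A and B.

**Theorem 2.** *No uncoupled planner has a positive exponent on every MDP. More precisely, if an uncoupled planner is consistent on every MDP, then it has exponent zero on some MDP with at most two non-sink states, two actions at each of them, and at most two outcomes per action.*

**Theorem 3.** *Let $0<\Delta\le1/(80H)$. Every uncoupled planner, even one designed for this $\Delta$, satisfies*
$$\inf_{M:\ \mathrm{gap}(M)\ge\Delta}\mathcal E(M)\le\left(\frac{320\,\Delta}{K}\right)^{H}.$$

All MDPs used in the proofs have a unique optimal action at every non-sink state, as the analysis of BRUE assumes. In Theorem 2, large MDPs serve only to constrain the planner, and the failure occurs on a very small one. In Theorem 3, the hard MDPs themselves have very large outcome branching.

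For comparison, consider an importance-weighted version of the CraftyUniform algorithm of Feldman and Domshlak (2012); see also Kearns, Mansour, and Ng (1999). It samples actions uniformly. For each deterministic policy, a sample scores zero if it disagrees with the policy, and otherwise scores its return times the product of the numbers of actions along it. The score is unbiased, lies in $[0,K^H]$, and has variance at most $K^H$. By Bernstein's inequality, its average errs by $\Delta/2$ or more with probability at most $2\exp(-n\Delta^2/(10K^H))$.

There are finitely many policies, so recommending the first action of the best-scoring one gives exponent at least $\Delta^2/(10K^H)$ whenever the gap is at least $\Delta$. By Theorem 3, uncoupled planners lose a factor of order $\Delta^{H-2}$ for fixed $H$. At $\Delta=1/(80H)$, their worst-case exponent is smaller by a factor of at least $H^{(1-o(1))H}$.

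Both theorems use the fact that the root cannot tell a scrambled subtree from a coin with the same mean return. It therefore cannot correct for exploration inside the subtree. Let $B(u,r)$ be the MDP whose two root actions lead to $\mathrm{Coin}(u)$ and $\mathrm{Coin}(r)$.

**Lemma 4.** *Suppose that every realization of $G$ has optimal value $v$, and let $\frac14\le u<r<v\le\frac34$. Let $M$ be the MDP whose two root actions lead to $\Sigma_LG$ and $\mathrm{Coin}(r)$, and suppose that the planner is consistent on every realization of $M$. If $u'$ is a limit point of the expected reward in the $n$-th record of $\Sigma_LG$, then*
$$\mathcal E(B(u,r))\le11\left(\eta(L)+(u-u')^2\right).$$

For Theorem 3 we scramble at every level. Put $D=H-1$ and
$$v_i=\frac14+\frac{i}{12D},\qquad 0\le i\le3D.$$
Given integers $L_1,\dots,L_D$, define gadgets $C_h(i)$ for $0\le h\le D$ and $h\le i\le 3D$ as follows.

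- $C_0(i)=\mathrm{Coin}(v_i)$.
- $C_h(i)=\Sigma_{L_h}G_h(i)$. Here $G_h(i)$ is rooted at a state with $h$ steps to go, whose action 1 leads to a copy of $C_{h-1}(i)$ and whose actions $2,\dots,K$ lead to copies of $C_{h-1}(i-1)$.

The optimal value of $C_h(i)$ is $v_i$. As in the chain of Coquelin and Munos (2007), we will hide a good coin behind a sequence of actions that each look slightly inferior.

Let $\mu_n^{h,i}(\sigma)$ be the probability that the $n$-th record of $C_h(i)$ has action sequence $\sigma$, and let $\pi_n^{h,i}(a)$ be the probability that its first action is $a$. The next lemma says that the whole hierarchy acts almost like the randomized policy $\pi_n$.

**Lemma 5 (Factorization).** *For every $\delta>0$ there are $L_1,\dots,L_D$ with $\eta(L_D)\le\delta^2$ such that, for all large $n$ and all $h\geq1$, $i$, $a$ and $\sigma$,*
$$\left|\mu_n^{h,i}(a\sigma)-\pi_n^{h,i}(a)\,\mu_n^{h-1,i'}(\sigma)\right|\le\delta,$$
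*where $i'=i$ if $a=1$ and $i'=i-1$ otherwise.*

Lemma 4 limits the total exploration of this policy along each optimal path. Averaging over $i$ then yields a path on which the probability per step is $O(\Delta/K)$ in geometric mean. A further factor $O(\Delta/K)$ is lost at the root.

## 5. Matching the Lower Bounds with UCT($\psi$)

Let $\psi$ be a nonnegative increasing function. The uncoupled planner UCT($\psi$) is defined by two rules.

- The root cycles through its actions and recommends one with the highest average return.
- Every other node $s$ first tries each action once. Afterwards, on its $t$-th visit, it selects an action maximizing the index
$$\widehat Q(s,a)+\frac{\psi(t)}{n(s,a)},$$
where $n(s,a)$ counts the earlier uses of $a$ at $s$ and $\widehat Q(s,a)$ is their average return.

A bonus inversely proportional to the action count also appears in AlphaGo (Silver et al., 2016). With linear $\psi$, it is a deterministic analogue of the inverse-gap weighting of Abe and Long (1999).

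**Theorem 6.**

*(i) Let $0<\Delta\le1$ and $\psi(t)=\gamma t$, where $\gamma=\Delta/(4(K+1)H)$. On every MDP with gap at least $\Delta$, UCT($\psi$) has*
$$\mathcal E(M)\ge\left(\frac{\Delta}{180K}\right)^H.$$

*(ii) For every positive function $\varphi(n)=o(n)$ there is a $\psi$ such that, on every MDP, UCT($\psi$) has $\mathrm{err}_n(M)\le e^{-\varphi(n)}$ for all sufficiently large $n$.*

Part (i) matches Theorem 3, with no dependence on the transition probabilities or on the gaps below the root. Part (ii) shows that Theorem 2 cannot be extended to any slower rate.

The proof, in Appendix C, combines a deterministic property of the index with a moment bound for random walks.

**Lemma 7.** *Let $X_1,X_2,\dots$ be the returns of the successive visits to a non-root node of UCT($\psi$), and let $Y_1,Y_2,\dots$ be the returns of the successive uses of one fixed action there. Suppose that $y_1\le y_2\le\dots\le1$ satisfy $\sum_{i\le m}Y_i+\psi(t)\ge my_t$ for all $m,t\ge1$. Then, for all $T$,*
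$$\sum_{t\le T}X_t\ge\sum_{t\le T}y_t-K(1+\psi(T)).$$

**Lemma 8.** *Let $\xi_1,\xi_2,\dots$ be independent and centered, each with values in an interval of length 1. For $\gamma>0$, put $\zeta(x)=\sup_{t\ge0}\sum_{i\le t}(\xi_i-\gamma-x)$. Then $\mathbb E\exp\left(\int_0^\infty\zeta(x)\,dx\right)<\infty$.*

## 6. Summary

An anytime hierarchy of bandit algorithms that see only their own actions and returns cannot reduce simple regret exponentially on all finite MDPs. The nodes need some further information, such as the phase signal of BRUE or the value estimates in a Bellman backup. Without it, every subexponential rate remains available, and a known gap $\Delta\le1/(80H)$ gives an optimal worst-case exponent of $(\Theta(\Delta/K))^H$.

Three questions remain open. Our lower bounds use unbounded outcome branching, and we have not determined the best exponent when a bound on branching is known. They also assume that forecasters do not see state identities or features, so they do not cover planners with state-dependent priors. Finally, Theorem 3 leaves open the range $\Delta>1/(80H)$.

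## Appendix A. Proof of Theorem 2

Write $\mathrm{kl}(q,u)$ for the relative entropy between Bernoulli distributions. We use the standard bound $\mathrm{kl}(q,u)\le(q-u)^2/(u(1-u))$ and the usual change-of-measure argument for bandits (see Garivier, Ménard, & Stoltz, 2019), in the following form.

**Fact 9.** *Suppose that the planner is consistent on $M$, and that the optimal root action of $M$ is suboptimal in $M'$. Consider data that determine the $n$-th recommendation, and let $\mathrm{KL}_n$ be the relative entropy of their law under $M$ with respect to their law under $M'$. Then*
$$\mathcal E(M')\le\liminf_n \mathrm{KL}_n/n.$$
*The same holds for the averaged law under a random $M$, provided all its realizations satisfy the hypotheses and have the same optimal root action.*

*Proof.* Apply the data-processing inequality to the event that this action is recommended. It gives
$$\mathrm{KL}_n\ge(1-\mathrm{err}_n(M))\ln\frac1{\mathrm{err}_n(M')}-\ln2.$$
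For random $M$, the averaged error tends to zero by dominated convergence. ∎

### Proof of Lemma 1

Throughout, $L$ is fixed and $n\to\infty$. Let $U$ be uniform on $[L,2L]$. For $0<c\le1$, let $\beta_{T,c}$ be the law of a $\mathrm{Bin}(T,ce^{-U})$ variable, averaged over $U$. The substitution $p=ce^{-U}$ gives, for $1\le k\le T$,
$$\beta_{T,c}(k)\le\frac1L\int_0^1\binom Tkp^k(1-p)^{T-k}\,\frac{dp}p=\frac1{Lk}.\tag{1}$$
By Chebyshev's inequality, as $cT\to\infty$,
$$\beta_{T,c}\left(\left[\tfrac12cTe^{-2L},\,2cTe^{-L}\right]\right)\to1.\tag{2}$$

*(a)* Let $\kappa_n$ count the earlier samples that reached the same outcome as sample $n$. The outcomes are independent of the streams of the copies. Hence $\mu_n=\mathbb E\,x_{\kappa_n+1}$, and we set $w_n(k)=\mathbb P\{\kappa_n=k-1\}$.

Given the $U_j$ and the group, the outcome is regular with probability at least $1-e^{-L}$. So the law of $\kappa_n$ is within $e^{-L}$ of $\beta_{n-1,1/L}$ in total variation. On the interval in (2), Eq. (1) bounds each atom of $\beta_{n-1,1/L}$ by $2e^{2L}/(n-1)\le4e^{2L}/n$. This proves (a).

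*(b)* Let $n/(2L^2)\le T\le n$. By (2), both $\beta_{T,1}$ and $\beta_{n-1,1/L}$ give mass $1-o(1)$, uniformly in $T$, to
$$I=\left[\frac{ne^{-2L}}{4L^2},\ 2ne^{-L}\right].$$
By (1), both are dominated on $I$ by the measure $1/(Lk)$. Its mass on $I$ is $1+\theta+o(1)$, where $\theta=\ln(8L^2)/L$. The pointwise minimum of the two laws therefore has mass at least $1-\theta-o(1)$, so
$$d_{\mathrm{TV}}(\beta_{T,1},\beta_{n-1,1/L})\le\theta+o(1).\tag{3}$$

Now let $n/L\le t\le n$, and let $T_j$ count the samples before $t$ that went to group $j$. With probability $1-o(1)$, uniformly in $t$, all the $T_j$ lie in $[n/(2L^2),n]$.

Let $\tilde q_t$ be the probability of $W_t\in A$ given the $U_j$, the full streams of all copies, and the outcomes of the first $t-1$ samples. Then $\tilde q_t=\frac1L\sum_jy_j$, where $y_j\in[0,1]$ is the same probability given also that sample $t$ goes to group $j$.

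Given $(T_1,\dots,T_L)$, the $y_j$ are independent, since $y_j$ depends only on $U_j$ and on the streams and draws within group $j$. The conditional mean of $y_j$ is $\mathbb E\,x_{\kappa+1}$ for a variable $\kappa$ whose law is within $e^{-L}$ of $\beta_{T_j,1}$. When $T_j$ lies in the range above, (3) shows that this mean is within $\theta+2e^{-L}+o(1)$ of $\mu_n$. Thus
$$\mathbb E(\tilde q_t-\mu_n)^2\le\frac1{4L}+(\theta+2e^{-L})^2+o(1).$$
Since $q_t$ is a conditional expectation of $\tilde q_t$, it obeys the same bound. The times $t<n/L$ contribute at most $1/L$ to the average. So (b) holds with $\eta(L)=\frac5{4L}+(\theta+2e^{-L})^2$. ∎

### Proof of Lemma 4

The $n$-th recommendation is determined by the first $n$ rewards in the stream of root action 1, together with independent variables that have the same law under $M$ and $B(u,r)$. Let $A$ be the set of records with reward 1. By the chain rule, convexity of $\mathrm{kl}$, and Lemma 1(b),
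$$\mathrm{KL}_n\le\sum_{t\le n}\mathbb E\,\mathrm{kl}(q_t,u)\le\frac{16}3\sum_{t\le n}\mathbb E(q_t-u)^2\le\frac{32}3\,n\left(\eta(L)+(\mu_n-u)^2+o(1)\right).$$
Take a subsequence along which $\mu_n\to u'$, and apply Fact 9. ∎

### Proof of Theorem 2

A positive exponent implies consistency, so it suffices to prove the second statement. Let $G$ be a state at depth 1 whose actions 1 and 2 lead to $\mathrm{Coin}(\frac12)$ and $\mathrm{Coin}(\frac14)$. Let $\Phi(k)$ be the expected number of uses of action 2 in its first $k$ visits.

*Case 1: $\liminf_k\Phi(k)/k=0$.* Let $M$ have one root action leading to $G$ and another leading to $\mathrm{Coin}(\frac58)$. Obtain $M'$ by replacing $\mathrm{Coin}(\frac14)$ with $\mathrm{Coin}(\frac34)$. This changes the optimal root action. The relative entropy between complete runs of $n$ samples is at most $\Phi(n)\,\mathrm{kl}(\frac14,\frac34)$. By Fact 9, $\mathcal E(M')=0$.

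*Case 2: there are $\epsilon>0$ and $c$ with $\Phi(k)\ge\epsilon k-c$ for all $k\ge0$.* Let $b_t$ be the probability that the $t$-th record of $\Sigma_LG$ uses action 2. For fixed $L$, the number of copies of $G$ is bounded, and their visit counts are independent of their streams. Summing over the copies gives
$$\sum_{t\le n}b_t\ge\epsilon n-O(1).$$
By Lemma 1(b) and the Cauchy–Schwarz inequality,
$$\Big|b_n-\frac1n\sum_{t\le n}b_t\Big|\le\sqrt{\eta(L)}+o(1).$$
Hence $\liminf_n b_n\ge\epsilon/2$ for every large $L$.

The expected reward in the $n$-th record is $\frac12-\frac14b_n$. It therefore has a limit point $u_L\in[\frac14,\frac12-\frac\epsilon8]$. Let $u$ be a limit point of $u_L$ as $L\to\infty$, and put $r=\frac12-\frac\epsilon{16}$. For every large $L$, Lemma 4 gives
$$\mathcal E(B(u,r))\le11\left(\eta(L)+(u-u_L)^2\right).$$
The MDP $B(u,r)$ does not depend on $L$, so its exponent is zero. ∎

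## Appendix B. Proof of Theorem 3

We use the following observation twice. The time at which a gadget is entered for the $m$-th time is determined by its first $m-1$ records and by variables independent of its stream. Hence, for any event $F$ determined by that time,
$$\mathbb P\{F,\ W_m\in A\}=\mathbb E[\mathbf 1_F\,q_m].\tag{4}$$

### Proof of Lemma 5

For $h=1$, the sequence $\sigma$ is empty and the difference is zero. Let $h\ge2$, and consider one copy of $G_h(i)$. Let $a_k$ be the action on its $k$-th visit, and let $N_k$ count the uses of $a$ in visits $1,\dots,k$. Define $q_m$ for the copy of $C_{h-1}(i')$ below $a$, with $A$ the set of records whose action sequence is $\sigma$. Put $\mu=\mu_n^{h-1,i'}(\sigma)$ and
$$z_k=\mathbb E\left[\mathbf 1\{a_k=a\}\,|q_{N_k}-\mu|\right].$$

By (4), the probability that visit $k$ has action sequence $a\sigma$ differs from $\mathbb P\{a_k=a\}\,\mu$ by at most $z_k$. Distinct visits with $a_k=a$ have distinct values of $N_k$. Lemma 1(b) therefore gives
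$$\sum_{k\le n}z_k\le\sum_{m\le n}\mathbb E|q_m-\mu|\le n\left(\sqrt{\eta(L_{h-1})}+o(1)\right).$$
By Lemma 1(a), the difference in the statement is at most
$$\sum_{k\le n}w_n(k)z_k\le e^{-L_h}+4e^{2L_h}\sqrt{\eta(L_{h-1})}+o(1).$$

Choose $L_D,L_{D-1},\dots,L_1$ in this order. Make each large enough that $\eta(L_D)\le\delta^2$ and that, for every $h\geq2$, the first two terms on the right are each at most $\delta/3$. There are finitely many choices of $h,i,a,\sigma$, so the claim follows. ∎

### Proof of Theorem 3

Suppose that the planner has exponent at least $\lambda>0$ on every MDP with gap at least $\Delta$. Take $0<\delta\le4\Delta$ with $11\delta^2<\lambda$, and choose the $L_h$ by Lemma 5. Iterating that lemma shows that, for large $n$, each $\mu_n^{D,i}(\sigma)$ is within $D\delta$ of the product of the probabilities $\pi_n$ along $\sigma$.

*Step 1: there is little exploration along optimal paths.* Fix $D\le i\le3D$. Suppose that the expected reward in the $n$-th record of $C_D(i)$ has a limit point $u<v_i-2\Delta$. We have $u\ge\frac14$, since every coin has mean at least $\frac14$. With $r=v_i-\Delta$, both MDPs in Lemma 4 have gap at least $\Delta$. That lemma gives $\mathcal E(B(u,r))\le11\delta^2<\lambda$, a contradiction.

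So the expected reward is at least $v_i-3\Delta$ for all large $n$. Every action sequence other than $1\cdots1$ ends at a coin of mean at most $v_i-1/(12D)$. Therefore $\mu_n^{D,i}(1\cdots1)\ge1-36D\Delta$. Writing $\epsilon_{h,i}=1-\pi_n^{h,i}(1)$, we get
$$\prod_{h=1}^D(1-\epsilon_{h,i})\ge1-40D\Delta.$$
Since $40D\Delta\le\frac12$, taking logarithms yields
$$\sum_{h=1}^D\epsilon_{h,i}\le80D\Delta.\tag{5}$$

*Step 2: some path is rarely sampled.* Summing (5) over $D<i\le3D$ gives a total of at most $160D^2\Delta$. The $D$ diagonals
$$\{(h,\ i-D+h):1\le h\le D\},\qquad 2D<i\le3D,$$
are disjoint and lie within this range. On one of them, the $\epsilon$'s sum to at most $160D\Delta$. By the AM–GM inequality, their product is at most $(160\Delta)^D$.

A sample in $C_D(i)$ that never uses action 1 follows the diagonal of $i$. At each cell of the chosen diagonal, select the least likely of the actions $2,\dots,K$. This gives a sequence $\sigma$ with
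$$\mu_n^{D,i}(\sigma)\le\left(\frac{160\Delta}{K-1}\right)^D+D\delta.\tag{6}$$
The pair $(i,\sigma)$ may depend on $n$. Fix a pair for which (6) holds for infinitely many $n$.

*Step 3: that path can decide the root action.* Define a random MDP $M$ with $K$ root actions. Action 1 leads to $\mathrm{Coin}(8\Delta v_i+\Delta)$. Each other action acts as its own copy of $C_D(i)$ with probability $8\Delta$, and otherwise moves to a sink with reward 0. Action 1 is optimal, with gap $\Delta$.

For $a\ge2$, obtain $M_a$ from $M$ by raising to $\frac34$ the mean of every coin reached by the action sequence $a\sigma$. Since $v_i\le\frac12$, the value of $a$ becomes $6\Delta\ge8\Delta v_i+2\Delta$. So $a$ is optimal in $M_a$, with gap at least $\Delta$.

Let $S_a(n)$ count the samples among the first $n$ on $M$ that reach these coins. Fix a realization of $M$. By the chain rule, the relative entropy between runs on $M$ and on $M_a$ is
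$$\mathrm{kl}(v_{i-D},\tfrac34)\;\mathbb E[S_a(n)\mid M]\le\mathbb E[S_a(n)\mid M].$$
Applying Fact 9 to each realization, and then Fatou's lemma, gives
$$\liminf_n\tfrac1n\,\mathbb E\,S_a(n)\ge\lambda\qquad\text{for every }a\ge2.\tag{7}$$

Let $N_a$ count the samples among the first $n$ that enter the copy of $C_D(i)$ below $a$. Then $\sum_{a\ge2}\mathbb EN_a\le8\Delta n$. By (4) and Lemma 1(b), applied to that copy and the sequence $\sigma$,
$$\mathbb E\,S_a(n)=\sum_{m\le n}\mathbb E[\mathbf 1\{N_a\ge m\}\,q_m]\le\mu_n^{D,i}(\sigma)\,\mathbb EN_a+n(\delta+o(1)).$$
Sum over $a$, and combine (7) with (6) along the chosen subsequence:
$$(K-1)\lambda\le8\Delta\left[\left(\frac{160\Delta}{K-1}\right)^D+D\delta\right]+K\delta.$$
This holds for all small $\delta$. Hence $\lambda\le(160\Delta/(K-1))^H\le(320\Delta/K)^H$. ∎

## Appendix C. Proof of Theorem 6

### Proof of Lemma 7

Once all actions have been tried, the fixed action has index at least $y_t$ on visit $t$. Hence so does the selected action.

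Consider an action used $m\ge2$ times in the first $T$ visits, at times $t_1<\dots<t_m$. Its index at time $t_m$ shows that its returns sum to at least
$$(m-1)y_{t_m}-\psi(T)\ge\sum_{j\le m}y_{t_j}-1-\psi(T).$$
The right-hand side is also a valid lower bound when $m\le1$, because returns are nonnegative. Sum over the actions. ∎

### Proof of Lemma 8

The function $\zeta$ is nonincreasing and vanishes for $x\ge1$. With $J=\lceil1/\gamma\rceil$, its integral is at most $\gamma\sum_{j=1}^J\zeta((j-1)\gamma)$. Therefore
$$\exp\left(\int_0^\infty\zeta\right)\le\sum_{t_1,\dots,t_J\ge0}\exp\Big(\gamma\sum_{j=1}^J\sum_{i\le t_j}(\xi_i-j\gamma)\Big).$$
Fix $t_1,\dots,t_J$ and put $c_i=|\{j:t_j\ge i\}|$. The exponent of the corresponding term is at most
$$\sum_i\left(\gamma c_i\xi_i-\tfrac12\gamma^2c_i(c_i+1)\right).$$
By Hoeffding's lemma, $\mathbb Ee^{\gamma c_i\xi_i}\le e^{\gamma^2c_i^2/8}$. So the term has expectation at most $\exp(-\frac12\gamma^2\sum_ic_i)=\exp(-\frac12\gamma^2\sum_jt_j)$. These bounds are summable. ∎

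### Proof of Theorem 6

Let $X^s_t$ be the return of the $t$-th visit to node $s$, and let $V(s)$ be its optimal value. At leaves both are zero. At every other node, fix an optimal action $a^*$. Let $Y_i^s$ and $s'_i$ be the return and the outcome of its $i$-th use, generated in advance. The variables
$$\xi^s_i=V(s)-R(s,a^*,s'_i)-V(s'_i)$$
are centered, lie in intervals of length 1, and are independent over all $s$ and $i$. They satisfy
$$V(s)-Y_i^s=\xi_i^s+\left(V(s'_i)-X^{s'_i}_{k}\right),\tag{8}$$
where this use is the $k$-th visit to $s'_i$. Sums over $s'$ below range over the outcomes of $a^*$.

*The root.* Let the gap be at least $\Delta$, and put
$$Z=\sum_{s'}\ \sup_{T\ge0}\ \sum_{t\le T}\left(V(s')-\tfrac\Delta4-X_t^{s'}\right),$$
where the sum is over the outcomes of the optimal root action. By (8), the average of the first $\ell$ returns of that action is at least
$$V(s_0)-\frac\Delta4-\frac1\ell\sum_{i\le\ell}\xi_i^{s_0}-\frac Z\ell.$$
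Each return of a suboptimal root action has conditional mean at most $V(s_0)-\Delta$ given the past.

An error therefore requires that one of the last two subtracted terms is at least $\Delta/4$, or that a suboptimal action has average at least $V(s_0)-3\Delta/4$. Every root action has at least $m=\lfloor n/K\rfloor$ samples. By the Hoeffding–Azuma inequality,
$$\mathrm{err}_n(M)\le Ke^{-m\Delta^2/8}+\mathbb P\{Z\ge m\Delta/4\}.\tag{9}$$

*Part (i).* Put $b=(K+1)\gamma=\Delta/(4H)$. For a node $s$ with $h$ steps to go and $x\ge0$, define
$$\begin{aligned}
f_s(x)&=\sup_{T\ge0}\sum_{t\le T}\left(V(s)-hb-x-X_t^s\right),\\
g_s(x)&=\sup_{T\ge0}\sum_{i\le T}\left(V(s)-(h-1)b-\gamma-x-Y_i^s\right).
\end{aligned}$$
Let $\zeta_s$ be the function of Lemma 8 for the variables $\xi^s_i$, and put $I_s=\int_0^\infty\zeta_s$. All three functions are nonnegative, nonincreasing, and zero for $x\ge1$. At leaves only $f_s$ is defined, and it is zero. By (8),
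$$g_s(x)\le\zeta_s(x/H)+\sum_{s'}f_{s'}\big((1-1/H)x\big).\tag{10}$$

Now let $s$ be neither the root nor a leaf, and fix $x\ge0$. Put $x_t=\inf\{y\ge x:g_s(y)\le\gamma t\}$, which is nonincreasing in $t$. Lemma 7 applies with $y_t=V(s)-(h-1)b-\gamma-x_t$, and gives $f_s(x)\le K+\sum_{t\ge1}(x_t-x)$. For $y\ge x$, the inequality $x_t>y$ implies $t<g_s(y)/\gamma$. Hence
$$f_s(x)\le K+\frac1\gamma\int_x^\infty g_s(y)\,dy.\tag{11}$$

To iterate these inequalities, put $\mathcal J_0f=f(0)$ and
$$\mathcal J_kf=\int_0^1\frac{x^{k-1}}{(k-1)!}f(x)\,dx\qquad(k\ge1).$$
For $1\le k\le H-1$ we have $(1-1/H)^{-k}\le e$. So (11) and (10) give
$$\mathcal J_{k-1}f_s\le K+\frac1\gamma\,\mathcal J_kg_s\le K+\frac{H\,I_s}{\gamma\,(k-1)!}+\frac e\gamma\sum_{s'}\mathcal J_kf_{s'}.$$

Start from $Z\le\sum_{s'}\mathcal J_0f_{s'}$, and apply this inequality with parameter $k$ at the nodes of depth $k$, for $k=1,\dots,H-1$. A node of depth $k$ contributes $I_s$ with coefficient $He^{k-1}\gamma^{-k}/(k-1)!$. This coefficient increases with $k$ because $e/\gamma\ge H$. Using $1/(H-2)!\le e^H/H^{H-2}$, $H\gamma\ge\Delta/(6K)$, and $H^2\le4^{H-1}$, it is at most
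$$\frac{H^2e^{2H-2}}{(H\gamma)^{H-1}}\le\left(\frac{180K}\Delta\right)^{H-1}=:\Lambda.$$

Thus $Z\le c+\Lambda\sum_sI_s$, where $c$ is a constant depending on $M$. The sum is finite and its terms are independent, so Lemma 8 gives $\mathbb Ee^{Z/\Lambda}<\infty$. By Markov's inequality and (9),
$$\mathcal E(M)\ge\min\left\{\frac{\Delta^2}{8K},\ \frac\Delta{4K\Lambda}\right\}\ge\left(\frac\Delta{180K}\right)^H.$$

*Part (ii).* Every $o(n)$ sequence has a concave $o(n)$ majorant. We can therefore choose a concave, strictly increasing, unbounded $\psi$ with $\psi(0)=0$, $\psi(t)\le t$, $\psi(t)=o(t)$, and
$$\psi(n)/n\ge(\varphi(n)/n)^{1/H}\qquad\text{for all large }n.$$
Let $\psi_h$ be its $h$-fold composition, with $\psi_0$ the identity. By concavity, $\psi_h(cz)\ge c\,\psi_h(z)$ for $0\le c\le1$, and $\psi_h(n)\ge n(\psi(n)/n)^h$.

Given $M$, let $\Delta$ be its gap and put $\delta=\Delta/(8H)$. For a node with $h$ steps to go, define
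$$F_s=\sup_{T\ge0}\sum_{t\le T}(V(s)-2h\delta-X_t^s),\qquad G_s=\sup_{T\ge0}\sum_{i\le T}(V(s)-(2h-1)\delta-Y_i^s).$$
By (8),
$$G_s\le\sup_{T\ge0}\sum_{i\le T}(\xi_i^s-\delta)+\sum_{s'}F_{s'}.$$
By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, the first term on the right exceeds $z$ with probability at most $e^{-8\delta z}$.

At a non-root node, apply Lemma 7 with $y_t=V(s)-(2h-1)\delta-\mathbf 1\{\psi(t)<G_s\}$. It gives
$$F_s\le\psi^{-1}(G_s)+\sup_{T\ge0}\big(K+K\psi(T)-\delta T\big),$$
and the last supremum is finite because $\psi(T)=o(T)$.

At leaves, $F_s=0$. Induction on $h$ and a union bound now give $\mathbb P\{F_s\ge z\}\le c\exp(-c'\psi_h(z))$, with positive constants depending on $M$. Since $Z\le\sum_{s'}F_{s'}$, Eq. (9) yields, with new constants,
$$\mathrm{err}_n(M)\le c\exp(-c'\psi_{H-1}(n)).$$
Finally, $\psi_{H-1}(n)/\varphi(n)\ge(n/\varphi(n))^{1/H}\to\infty$. ∎
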